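# The Price of Causality in Lagrangian Relaxation Networks with Convex Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Lagrangian formulation of Mjolsness and Miranker, a relaxation network optimizes its action greedily because it cannot look ahead. We ask how much this loses, and whether another causal dynamics could lose less. We treat smooth convex objectives and a quadratic cost of movement. Causal means that the objective is known only near the trajectory already travelled.

(1) When all neurons may move at once, the greedy path is exactly optimal among causal paths, in the worst case over objectives and network sizes. To obtain all but a fraction $\epsilon\le 1/2$ of the improvement available within unit distance, the necessary and sufficient path length is $\frac12\sqrt{1+2\log(1/(2\epsilon))}$. (2) In the same setting, plain greedy timing guarantees one half of the least action, and the best causal timing guarantees the fraction $0.8491\ldots$ (3) When a time-shared focus of attention holds $n$ of $N$ neurons and $N/n\to\infty$, greed is no longer optimal. The priority queue needs length $1/\epsilon-1$. The causal optimum is exactly $2\log(1/\epsilon)-(1-\epsilon)$, and is approached by a priority queue with a leak, given the scale of the problem. For a fixed integer $N/n$, large $n$ and $\epsilon\le1/4$, we find the optimum to within a constant factor.

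## 1 INTRODUCTION

A relaxation network improves an objective function $E$ and pays for the motion of its neurons. Mjolsness and Miranker [MM98a] combine benefit and payment in one action $S$, and obtain the dynamics from a *greedy variation* of $S$. They remark in their section 2 that an acausal optimizer could do better, and argue that causality leaves greed as the only option. In [MM98b] the same principle selects a focus of attention.

Their argument concerns which terms of $S$ can be varied at a given moment. A causal network may, however, also remember, explore, randomize, or move uphill in order to learn. So we ask: *what is the best trade-off between cost and functionality open to any causal dynamics, and does the greedy variation attain it?*

Two lines of earlier work come close. The first bounds the length of one particular dynamics, gradient descent, in terms of dimension or conditioning [MP91, GBR21]. The second studies the movement needed to chase nested convex sets [FL93, ABC+19, BKL+20, MRG26]. There each set is shown in full, and the bounds are stated in terms of the dimension or the number of requests. In that setting the greedy chaser is exponentially worse, in the dimension, than the best one [ABC+19].

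The hypercube example of [FL93] suggests the order $\sqrt{\log(1/\epsilon)}$ for our problem. We seek the exact function and an exactly optimal dynamics. Results of that precision are known when cost is the number of gradient evaluations [Dro17], but we know of none when cost is movement. The phrase "price of causality" is used for iteration counts in [MKK26].

### 1.1 Cost, Functionality and Causality

The state is $v\in\mathbb R^N$, and it starts at $0$. An *objective* is a convex $C^2$ function $E$ on $\mathbb R^N$. Its *gain* is the concave function $U(v)=E(0)-E(v)$.

At most $n$ neurons move at a time, each paying $\dot v_i^2/2$. With a fast clock, several foci of attention can share a short interval. The cost of a velocity is then $\frac12\|\dot v\|^2$, where the unit ball of $\|\cdot\|$ is the convex hull of the Euclidean unit vectors having at most $n$ nonzero entries. This is the support norm of [AFS12]. We use this time-shared model throughout.

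The dual norm $\|p\|_*$ is the Euclidean length of the $n$ entries of $p$ that are largest in magnitude. Writing $|\cdot|$ for the Euclidean norm, we have

$$|v|\le\|v\|,\qquad \sum_i|v_i|\le\sqrt n\,\|v\|.\tag{1}$$

The first inequality is an equality if $v$ has at most $n$ nonzero entries. The case $n=N$ is *full attention*.

The action over a time $T$, and its least value, are

$$S=\int_0^T\tfrac12\|\dot v\|^2dt-U(v(T)),\qquad S^*=\min_y\Big(\frac{\|y\|^2}{2T}-U(y)\Big)\le0.\tag{2}$$

The greedy variation chooses $\dot v$ to minimize $\frac12\|\dot v\|^2-\langle\nabla U,\dot v\rangle$ at each instant. We write $\ell(t)=\int_0^t\|\dot v\|$ for the length travelled. A path of length $\ell$ costs at least $\ell^2/2T$, with equality at constant speed. Length therefore measures cost apart from timing.

A *causal dynamics* assigns to each objective a locally absolutely continuous trajectory $v^E$ starting at $0$, subject to one rule:

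> If $E$ and $E'$ agree on an open set containing $v^E([0,t])$, then $v^{E'}=v^E$ on $[0,t]$.

It may depend measurably on a random seed, provided the rule holds for each seed. Memory, clocks, auxiliary neurons and derivatives of any order are all free.

Call an objective *normalized* if $U(y)\ge1$ for some $\|y\|\le1$. Any pair of distance and gain reduces to this by scaling. For $0<\epsilon<1$, let $\Lambda_{N,n}(\epsilon)$ be the infimum of the lengths within which some causal dynamics attains gain $1-\epsilon$, with probability at least $1/2$, on every normalized objective. A dynamics designed for this task halts on reaching the target, or on discovering that the objective is not normalized.

### 1.2 Outline

We (a) construct objectives that a causal network can discover only in stages (section 2); (b) prove that with full attention the greedy path is optimal in the worst case over network sizes, and find its best timing (section 3); and (c) solve the problem for a narrow focus of attention, where the greedy path is far from optimal (section 4). The worst-case lengths for normalized objectives are as follows.

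| Dynamics | Length needed for gain $1-\epsilon$ |
|---|---|
| acausal | $1-\epsilon$ |
| best causal, and also greedy; $n=N\to\infty$, $\epsilon\le1/2$ | $\frac12\sqrt{1+2\log(1/(2\epsilon))}$ |
| best causal; $N/n\to\infty$ | $2\log(1/\epsilon)-(1-\epsilon)$ |
| greedy; $N/n\to\infty$ | $1/\epsilon-1$ |

Section 5 summarizes the results and their limits.

## 2 OBJECTIVES THAT ARE REVEALED IN STAGES

Our lower bounds on $\Lambda$ share one construction. It uses three devices from oracle complexity: maxima of linear functions [NY83], local smoothing [GN15], and randomly hidden directions [WS16]. Here the dynamics may make unlimited observations, so it must be the length of its path that keeps the directions hidden.

Fix levels $0=a_0<a_1<\dots<a_{K-1}$, weights $w_1,\dots,w_K>0$, a number $0<\delta<a_1/2$, and a linear functional $f$. Let $\xi_1,\dots,\xi_K$ be independent random labels, each with finitely many values. Let $x_k$ be a linear functional of $v$ determined by $\xi_1,\dots,\xi_k$. Assume that for every $v$,

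$$\mathbf E\big[\,|x_k(v)|\ \big|\ \xi_1,\dots,\xi_j\big]\le\theta\|v\|\qquad(j<k).\tag{3}$$

Define

$$P_k=a_{k-1}+w_kx_k,\qquad M=\min_kP_k,\qquad U=\mathbf E_\zeta\min_k(P_k+\zeta_k)-f.\tag{4}$$

Here $\zeta_1=0$, and $\zeta_2,\dots,\zeta_K$ are independent with a smooth density supported in $[0,\delta]$. The average is a convolution in the variables $P_k-P_1$. So $U$ is concave and $C^\infty$, with $U(0)=0$ and

$$M-f\le U\le M-f+\delta.\tag{5}$$

We take $E=-U$.

Run a causal dynamics on $E$, and fix its seed and a length $\bar\ell$. Put $t_0=0$. For $1\le j<K$, let $t_j$ be the first time at which $M(v(t))\ge a_j-2\delta$.

For such $j$, form $U_j$ and $M_j$ as in (4) from $P_1,\dots,P_j$ alone. Let $v^j$ be the trajectory for $U_j$, followed up to length $\bar\ell$. It depends only on $\xi_1,\dots,\xi_j$. For $k>j$, (3) gives

$$\mathbf E\sup_t|x_k(v^j(t))|\le\mathbf E\int|x_k(\dot v^j)|\,dt\le\theta\bar\ell.$$

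By Markov's inequality, outside an event of probability at most $K\theta\bar\ell\sum_kw_k/\delta$, we have $w_k|x_k|<\delta$ along $v^j$ for all $j<k$. Suppose this holds.

Let $\sigma$ be the first time at which $v^j$ has length $\bar\ell$ or satisfies $M_j\ge a_j-2\delta$. Along $v^j$ up to time $\sigma$,

$$M_j+\delta\le a_j-\delta<P_k\qquad(k>j).$$

On the open set where $M_j+\delta<P_k$ for all $k>j$, we have $U=U_j$ and $M=M_j$. Causality therefore gives $v=v^j$ up to time $\sigma$. In particular, if $t_j<\infty$ and $\ell(t_j)<\bar\ell$, then $t_j=\sigma$. Together with the definition of $t_j$, this establishes Lemma 1.

**Lemma 1.** For any causal dynamics run on (4), the following holds with probability at least $1-K\theta\bar\ell\sum_kw_k/\delta$. For every $0\le j<K$ with $t_j<\infty$ and $\ell(t_j)<\bar\ell$,

$$w_{j+1}|x_{j+1}(v(t_j))|\le\delta,\qquad w_kx_k(v(t_j))\ge a_j-a_{k-1}-2\delta\quad(k\le j).\tag{6}$$

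In each application we fix the levels and weights first, then make $\delta$ small, and finally make $\theta$ small by enlarging the network. The probability in Lemma 1 then tends to one. Constants in $O(\delta)$ do not depend on $\theta$.

## 3 DYNAMICS WITH FULL ATTENTION

In this section $n=N$, so the greedy variation gives $\dot v=\nabla U(v)$.

### 3.1 The Greedy Trajectory

Assume $\nabla U(0)\ne0$. Along the greedy trajectory put $u(t)=U(v(t))$ and $g(t)=|\nabla U(v(t))|>0$. Then $\dot u=g^2$. Also $g$ is nonincreasing, since the Hessian of $U$ is negative semidefinite.

For any $y$, concavity gives $\frac d{dt}\frac12|v-y|^2\le u-U(y)$. Integration yields the standard inequality [Bre73]

$$\int_0^t\big(U(y)-u\big)\,dt'\le\tfrac12|y|^2.\tag{7}$$

In particular $u(t)\to\sup U$. Regard $\lambda=1/g$ as a function of $u$. It is positive, continuous and nondecreasing, and $d\ell=\lambda\,du$ and $dt=\lambda^2du$.

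Let $\ell_E(b)$ be the length at which the greedy trajectory attains gain $b$. Let $r_E(b)=\min\{|y|:U(y)\ge b\}$ be the corresponding acausal length. For $b<\sup U$, (7) gives

$$\ell_E(b)=\int_0^b\lambda\,du,\qquad 2\int_0^b(b-u)\lambda^2\,du\le r_E(b)^2.\tag{8}$$

By monotone convergence, the inequality also holds at $b=\max U$ when the maximum exists.

### 3.2 A Matching Family of Objectives

Now let $\lambda$ be any positive, continuous, nondecreasing function on $[0,a]$. We shall force every causal dynamics to pay the length in (8).

Put $h=a/(K-1)$ and $a_j=jh$. Choose $0=\lambda_0<\lambda_1<\dots<\lambda_K$ with $\lambda(a_{j-1})-h\le\lambda_j\le\lambda(a_{j-1})$. Set

$$s_k=(\lambda_k^2-\lambda_{k-1}^2)^{1/2},\qquad w_k=1/s_k,\qquad f=0.$$

Take $K$ disjoint groups of $B$ neurons, ignoring any others. Let $\xi_k$ be a uniformly chosen neuron of group $k$, and let $x_k(v)=v_{\xi_k}$. Then (3) holds with $\theta=B^{-1/2}$.

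For $b\le a$, the state $y$ with entries $s_k(b-a_{k-1})_+$ at the neurons $\xi_k$, and zeros elsewhere, has $U(y)\ge b$. Moreover

$$|y|^2=2\int_0^b(b-u)\sum_{k:\,a_{k-1}\le u}s_k^2\;du\le2\int_0^b(b-u)\lambda^2\,du.$$

For the causal length, apply Lemma 1 with $\bar\ell=\int_0^a\lambda$. Suppose gain $b\le a$ is attained at a time $t$ with $\ell(t)<\bar\ell$. Put $J=\lfloor b/h\rfloor$. By (5), $t_J\le t$.

The functional $Y_j=\sum_{k\le j}s_kx_k$ has norm $\lambda_j$. Put $y_j=Y_j(v(t_j))$, with $y_0=0$. From (6),

$$y_j\ge h\sum_{i\le j}\lambda_i^2-2\delta\lambda_j^2,\qquad Y_j(v(t_{j-1}))\le y_{j-1}+\delta s_j^2.$$

Measuring the displacement over $[t_{j-1},t_j]$ with $Y_j/\lambda_j$, we get

$$\ell(t)\ge\sum_{j=1}^J\frac{y_j-y_{j-1}-\delta s_j^2}{\lambda_j}.\tag{9}$$

Each $y_j$ has a nonnegative coefficient in (9), because $\lambda_j$ increases. We may therefore substitute its lower bound:

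$$\ell(t)\ge h\sum_{j=1}^J\lambda_j-3\delta\sum_{j=1}^J\frac{s_j^2}{\lambda_j}\ge\int_0^b\lambda\,du-h\big(a+2\lambda(a)\big)-6\delta\lambda(a).$$

The last step uses $s_j^2/\lambda_j\le2(\lambda_j-\lambda_{j-1})$ and the monotonicity of $\lambda$. Choosing $h$, then $\delta$, then $B$, we obtain the following.

**Lemma 2.** Let $\lambda$ be positive, continuous and nondecreasing on $[0,a]$, and let $\eta>0$. For all large $N$ there is a finite family of objectives, differing only in the labelling of the neurons, with two properties.

(a) Each member satisfies $r(b)^2\le2\int_0^b(b-u)\lambda^2du$ for all $0<b\le a$.

(b) Any causal dynamics, run on a uniformly chosen member, has the following property with probability at least $1-\eta$. For all $0<b\le a$, it needs length at least $\int_0^b\lambda\,du-\eta$ to attain gain $b$.

Taking for $\lambda$ the function of section 3.1, and using (8), we arrive at the optimality of the greedy path.

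**Theorem 1.** Assume full attention. Let $E$ be any objective, let $0<a<\sup U$, and let $\eta>0$. On every sufficiently large network there is a finite family of relabellings of one objective $E'$ such that:

(a) $r_{E'}(b)\le r_E(b)$ for all $0<b\le a$;

(b) on a uniformly chosen member, with probability at least $1-\eta$, any given causal dynamics needs length at least $\ell_E(b)-\eta$ to attain gain $b$, simultaneously for all $0<b\le a$.

Thus whatever the greedy network pays on $E$, every causal network must pay on a problem that is acausally no harder, at every level of gain up to $a$. This remains true if the network knows $E'$ completely except for the labels.

### 3.3 The Trade-off between Cost and Functionality

For a normalized objective, (8) gives $\int_0^1(1-u)\lambda^2du\le1/2$. It remains to maximize $\int_0^{1-\epsilon}\lambda$ over nondecreasing $\lambda$. For $\epsilon\le1/2$ put

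$$\mu(u)=\frac1{\max(1-u,\,2\epsilon)},\qquad G(\epsilon)=\frac12\sqrt{1+2\log\frac1{2\epsilon}}.\tag{10}$$

Direct integration gives

$$\int_0^1(1-u)\mu^2du=\int_0^{1-\epsilon}\mu\,du=2G^2,\qquad\int_0^1(1-u)\mu\,du=1-\epsilon.$$

The function $(1-u)\mu-\mathbf 1_{[0,1-\epsilon]}$ therefore has integral zero. It is nonpositive before $1-\epsilon$ and nonnegative afterwards. Since $\lambda$ is nondecreasing, this and the Cauchy–Schwarz inequality give

$$\int_0^{1-\epsilon}\lambda\,du\le\int_0^1(1-u)\mu\lambda\,du\le(2G^2)^{1/2}(1/2)^{1/2}=G.$$

Conversely, $\lambda=\mu/(2G)$ satisfies the constraint with equality and has $\int_0^{1-\epsilon}\lambda=G$. Lemma 2, with $a=1$, makes this a lower bound for all causal dynamics.

For $\epsilon\ge1/2$ put $G(\epsilon)=1-\epsilon$. The function $\ell_E$ is convex, with $\ell_E(0)=0$ and $\ell_E(1/2)\le1/2$. So $\ell_E(1-\epsilon)\le G$, and $\lambda=1$ gives equality. We have proved the following.

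**Theorem 2.** With full attention, the greedy trajectory attains gain $1-\epsilon$ within length $G(\epsilon)$ on every normalized objective, and

$$\lim_{N\to\infty}\Lambda_{N,N}(\epsilon)=G(\epsilon).$$

Equivalently, the best dimension-free guarantee on the fraction of gain left after length $\ell$ is $1-\ell$ for $\ell\le1/2$. Beyond that it is the Gaussian $\frac12e^{1/2-2\ell^2}$.

### 3.4 Meta-Optimization of the Timing

We now compare $S$ with $S^*$. By scaling take $T=1$, and write $\tau$ for time along the plain greedy trajectory. If $\nabla U(0)=0$ there is nothing to compare. Otherwise (7) gives

$$-S^*\le\int_0^1u\,d\tau=\int_0^1(1-\tau)g(\tau)^2d\tau.\tag{11}$$

Plain greedy dynamics has $-S=\frac12\int_0^1g^2$, so it secures at least half of $-S^*$. The objectives $A(v_1-1)^2/2$ with $A\to\infty$ show that one half is sharp.

To do better, we vary the cost term from which the dynamics is derived, while still scoring by (2). The cost $|\dot v|^2/(2\kappa)$ gives $\dot v=\kappa\nabla U$. Let $c=0.8491\ldots$ be the unique root in $(1/2,1)$ of the first equation below, and set

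$$2(1-c)=e^{1/2-2c},\qquad\kappa_0=2(1-c),\qquad\kappa=\min(1,\kappa_0e^{2ct}).\tag{12}$$

The state follows the greedy path with $d\tau=\kappa\,dt$. As a function of $\tau$, we have $\kappa(\tau)=\min(1,\kappa_0+2c\tau)$. It reaches $1$ at $\tau_0=1-1/(2c)$, and by (12) this happens at time

$$\int_0^{\tau_0}\frac{d\tau}{\kappa(\tau)}=1-\frac1{4c}.\tag{13}$$

The run therefore ends at $\tau_1=\tau_0+1/(4c)$, and $-S=\int_0^{\tau_1}(1-\kappa/2)g^2d\tau$.

Consider the function $(1-\kappa/2)\mathbf 1_{[0,\tau_1]}-c(1-\tau)_+$. It vanishes before $\tau_0$, is nonnegative on $[\tau_0,\tau_1]$, and is nonpositive afterwards. Its integral is $1/(8c)-1/(8c)=0$. Since $g^2$ is nonincreasing, (11) yields $S\le cS^*$.

For the converse, let $U_s(v)=\mathbf E_\zeta\min(v_1,s+\zeta)$ for $0<s\le\infty$, with $\zeta$ distributed as $\zeta_2$ in (4). Testing $y=\min(s,1)e_1$ gives $-S^*\ge\int_0^s(1-x)_+dx$.

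Fix a causal dynamics and its seed. Let $X(t)$ be the running maximum of $v_1$ on its trajectory for $U_\infty$. On $U_s$ it follows the same trajectory while $X<s$. Hence

$$-S\le\min(s,X(1))+\delta-\tfrac12\int_0^1\mathbf 1_{\{X<s\}}\dot X^2dt.$$

Draw $s$ with $\Pr(s>x)=\kappa_0^2/\kappa(x)^2$, which leaves an atom at $\infty$. Using $\dot X^2/(2\kappa^2)\ge\dot X/\kappa-1/2$, the mean of this upper bound is

$$\delta+\kappa_0^2\int_0^1\frac{\dot X-\dot X^2/2}{\kappa(X)^2}dt\ \le\ \delta+\kappa_0^2\Big[\frac12+\int_0^{\tau_0}(\kappa^{-2}-\kappa^{-1})\,dx\Big].$$

On the other hand, $c$ times the mean of our lower bound for $-S^*$ is

$$\kappa_0^2\int_0^1\frac{c(1-x)}{\kappa^2}dx=\kappa_0^2\Big[\frac1{8c}+\int_0^{\tau_0}\big(\kappa^{-2}-\tfrac12\kappa^{-1}\big)dx\Big].$$

The two brackets are equal by (13). Averaging over the seed and letting $\delta\to0$, we obtain Theorem 3.

**Theorem 3.** Assume full attention, and let $N\ge1$ and $T>0$. The dynamics

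$$\dot v=-\min\big(1,\,2(1-c)e^{2ct/T}\big)\nabla E$$

achieves $S\le cS^*$ on every objective, with $c=0.8491\ldots$ as in (12). No causal dynamics guarantees a larger constant, even in expectation. The best constant for plain greedy dynamics is $1/2$.

## 4 DYNAMICS WITH A FOCUS OF ATTENTION

For $n<N$, the greedy variation moves the $n$ neurons with the largest $|\partial E/\partial v_i|$, sharing time in case of ties. This is the priority queue of [MM98b, section 4.1]. In this section objectives are normalized, and $D=1-U$ denotes the remaining deficit.

### 4.1 A Leaky Priority Queue

Let $s$ maximize $\langle\nabla U(v),s\rangle$ over the unit ball. It is the gradient restricted to the top $n$ entries of the queue, scaled to unit length. By concavity,

$$\langle\nabla U(v),s-v\rangle\ge D.$$

Drive these neurons while letting all neurons decay:

$$\dot v=s-v.\tag{14}$$

This is the Frank–Wolfe rule [FW56] in continuous time. Fix $0<\eta<1$, and hold $s$ until $\langle\nabla U,s-v\rangle$ falls to $(1-\eta)D$. Then select $s$ again.

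While $D\ge\epsilon$, uniform continuity on the unit ball bounds the holding times from below. Since $\dot D\le-(1-\eta)D$, the target is reached by time $t=\log(1/\epsilon)/(1-\eta)$. Also $\|v(t)\|\le1-e^{-t}$, so $\ell(t)\le2t-1+e^{-t}$. Letting $\eta\to0$,

$$\Lambda_{N,n}(\epsilon)\le2\log(1/\epsilon)-(1-\epsilon).\tag{15}$$

### 4.2 Optimality of the Leak

We hide the useful neurons in a shrinking sequence of sets, as in lower bounds for task systems [BLS92]. We also add a small charge $f$ on total activity, which turns out to make the bound exact.

Take $B^K$ disjoint blocks of $n$ neurons, indexed by words of length $K$ in $B$ letters. Let $\xi_1,\dots,\xi_K$ be uniform letters. For $0\le k\le K$, let $x_k(v)$ be $n^{-1/2}$ times the sum of $v_i$ over the blocks whose word begins with $\xi_1\dots\xi_k$. Thus $x_0$ is not random. By (1), condition (3) holds with $\theta=1/B$, and each functional $2x_k-x_0$ has dual norm at most one.

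Choose

$$q=\epsilon^{1/(K-1)},\quad W=\frac2{2-\epsilon},\quad\beta=W-1,\quad a_k=W(1-q^k),\quad w_k=Wq^{k-1},\quad f=\beta x_0.$$

Then $w_k\ge w_K=2\beta$ and $(a_k-a_{k-1})/w_k=1-q$.

Let $y$ equal $n^{-1/2}$ on the block $\xi_1\dots\xi_K$ and zero elsewhere. It has norm one, and every $P_k(y)=W$. Hence $U(y)\ge W-\beta=1$, and the objective is normalized.

Apply Lemma 1 with $\bar\ell=2\log(1/\epsilon)$. Suppose that $U(v(t))\ge1-\epsilon$ with $\ell(t)<\bar\ell$. Put $z=M(v(t))$, and let $j\le K-1$ be the largest index with $t_j\le t$. Either $j=K-1$ or $z<a_{j+1}$.

Measure the displacement over $[t_{k-1},t_k]$ with $2x_k-x_0$ for $k\le j$, and that over $[t_j,t]$ with $2x_{j+1}-x_0$. The $x_0$ terms telescope. By (6) and $P_{j+1}(v(t))\ge z$,

$$\ell(t)\ge2j(1-q)+\frac{2(z-a_j)}{w_{j+1}}-x_0(v(t))-O(\delta).$$

By (5), $\beta x_0(v(t))\le z-1+\epsilon+\delta$. Hence $\ell(t)\ge\Phi_j(z)-O(\delta)$, where

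$$\Phi_j(z)=2j(1-q)+\frac{2(z-a_j)}{w_{j+1}}-\frac{z-1+\epsilon}{\beta}.\tag{16}$$

Each $\Phi_j$ is nonincreasing, because $w_{j+1}\ge2\beta$. Consecutive ones agree at the level between them: $\Phi_j(a_{j+1})=\Phi_{j+1}(a_{j+1})$. The last one, $\Phi_{K-1}$, is constant. Evaluating it at $a_{K-1}=W(1-\epsilon)$, we find

$$\ell(t)\ge2(K-1)\big(1-\epsilon^{1/(K-1)}\big)-(1-\epsilon)-O(\delta).$$

The first term tends to $2\log(1/\epsilon)$ as $K\to\infty$. With (15), this proves the following.

**Theorem 4.** For $0<\epsilon<1$ and all $n\le N$, inequality (15) holds, and the leaky priority queue comes arbitrarily close to guaranteeing its right side. Uniformly in $n$,

$$\lim_{N/n\to\infty}\Lambda_{N,n}(\epsilon)=2\log(1/\epsilon)-(1-\epsilon).$$

### 4.3 The Greedy Priority Queue

For comparison, consider a greedy trajectory, and put $g=\|\nabla U\|_*$. Then $\dot\ell=g$ and $\dot D=-g^2$, while concavity gives $D\le g(1+\ell)$. So $D(1+\ell)$ is nonincreasing, and $D\le1/(1+\ell)$. This is the argument familiar from greedy approximation [DT96].

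To see that it is sharp, first let $n=1$. Fix $K$ and $0<h<1$, and take $\vartheta<1$ close to one. On $K+1$ neurons put, for $k\le K$,

$$Q_k=1-g_k\Big(1-v_k+\vartheta\sum_{i<k}v_i-\vartheta\sum_{i>k}v_i\Big),\qquad g_1=1,\quad\frac{g_{k+1}}{g_k}=\frac{1+\vartheta(k-1)h-h}{1+\vartheta kh}.$$

For $\vartheta$ close enough to one, all the ratios are less than $\vartheta$. Smooth $\min_kQ_k$ as in (4) to obtain $U$. Every $Q_k$ equals one at $e_{K+1}/\vartheta$, so $U$ is normalized after a change of scale by $\vartheta$.

Consider the polygon that raises $v_1,v_2,\dots$ in turn from $0$ to $h$. On its $k$th edge, $Q_k$ increases at rate $g_k$. The earlier $Q_j$ increase faster, at rates $\vartheta g_j$. The later ones decrease and remain in the order $Q_{k+1}<Q_{k+2}<\cdots$, and $Q_{k+1}$ meets $Q_k$ at the end of the edge. By induction, $Q_k$ is the unique minimum inside the $k$th edge. There its gradient selects neuron $k$.

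Near the following corner, $\nabla U=(1-\alpha)\nabla Q_k+\alpha\nabla Q_{k+1}$, where $\alpha$ goes from $0$ to $1$ as $Q_k-Q_{k+1}$ crosses $[-\delta,\delta]$. An entry largest in magnitude is then positive and belongs to neuron $k$ or $k+1$. Raising either neuron increases $Q_k-Q_{k+1}$ at a positive rate. So the corner is passed in length $O(\delta)$, and the greedy trajectory tends to the polygon as $\delta\to0$.

As $\vartheta\to1$, the deficit at length $kh$, for $k<K$, tends to $(1-h)/(1+(k-1)h)$. Now take $h$ small and $K$ large. For general $n$, replace each variable by $n^{-1/2}$ times the sum over a block of $n$ neurons. This gives the following.

**Proposition 1.** On a normalized objective, every greedy trajectory attains gain $1-\epsilon$ within length $1/\epsilon-1$. As $N/n\to\infty$, the worst-case greedy length tends to $1/\epsilon-1$.

### 4.4 A Focus of Intermediate Size

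Let $N=mn$ with $m$ an integer. The upper bound comes from mirror descent [NY83]. Arrange the neurons uniformly at random in $n$ rows of length $m$, put $p=2+\log m$, and define

$$\Psi(z)=\tfrac12\,\mathbf E\sum_{\rm rows}|z_{\rm row}|_p^2,$$

where $|\cdot|_p$ is the $\ell_p$ norm.

We claim that $\frac14\|z\|_*^2\le\Psi(z)\le\frac{e^2}2\|z\|_*^2$. The upper bound follows from $|z_{\rm row}|_p\le e|z_{\rm row}|_\infty$. For the lower bound, let $I$ index the $n$ largest entries in magnitude, and let $\nu_i$ count the members of $I$ in the row of $i\in I$. Then

$$\sum_{\rm rows}|z_{\rm row}|_\infty^2\ge\sum_{i\in I}z_i^2/\nu_i.$$

Since $\mathbf E\nu_i\le2$, Jensen's inequality finishes the claim.

For $p\ge2$, the first-order Taylor remainder of $\frac12|\cdot|_p^2$ at an increment $z'$ is at most $\frac{p-1}2|z'|_p^2$ [BCL94]. So the remainder of $\Psi$ is at most $\frac H2\|z'\|_*^2$, with $H=e^2\log(em)$. For a convex function this implies the usual co-coercivity inequality

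$$\|\nabla\Psi(z)-\nabla\Psi(z')\|^2\le H\langle\nabla\Psi(z)-\nabla\Psi(z'),z-z'\rangle.\tag{17}$$

Run the dynamics $\dot z=\nabla U(v)$, $v=\nabla\Psi(z)$, from $z=0$. By (17), $\|\dot v\|^2\le-H\dot D$ almost everywhere.

If $\|y\|\le1$ and $U(y)\ge1$, then $\Psi(z)-\langle z,y\rangle$ starts at zero and has derivative at most $-D$. It is bounded below by $\frac14\|z\|_*^2-\|z\|_*\ge-1$. So $\int D\,dt\le1$, and $D$ reaches $\epsilon$. The length up to that time satisfies

$$\ell^2\le H\int D\,dt\int\frac{-\dot D}D\,dt\le H\log(1/\epsilon).\tag{18}$$

For the lower bound, let $\epsilon\le1/4$ and $K=\lfloor\log_2(1/\epsilon)\rfloor$. Put $x_k(v)=n^{-1/2}\sum_i\xi_{ki}v_i$, with independent uniform signs $\xi_{ki}$. These functionals have dual norm one, and (3) holds with $\theta=n^{-1/2}$.

Fix an arrangement in rows, and let $Z_i=\sum_k\xi_{ki}$. In each row take the first neuron maximizing $|Z_i|$, and set $y_i=n^{-1/2}\operatorname{sign}Z_i$ there. Set the other entries to zero, so that $\|y\|\le1$. Each $x_k(y)$ is an average of $n$ independent bounded variables. By symmetry in $k$, their mean is

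$$2\rho=K^{-1}\mathbf E\max_{i\le m}|Z_i|.$$

So all $x_k(y)\ge\rho$, with probability tending to one as $n\to\infty$.

To estimate $\rho$, split the $K$ signs into $J=\min(K,1+\lfloor\log_{24}m\rfloor)$ groups, each of size at least $K/(2J)$. By the Paley–Zygmund inequality and symmetry, each group has sum at least $\frac12\sqrt{K/J}$ with probability at least $1/24$. Hence $Z_i\ge\frac12\sqrt{KJ}$ with probability at least $24^{-J}\ge1/(24m)$. Some $i\le m$ achieves this with probability at least $1-e^{-1/24}$. Therefore $\rho\ge c_1\sqrt{J/K}$ for an absolute constant $c_1>0$.

Now take $a_k=1-2^{-k}$, $w_k=2^{1-k}/\rho$ and $f=0$. With high probability every $P_k(y)\ge1$, so the objective is normalized. Attaining gain $1-\epsilon$ requires passing $t_1,\dots,t_{K-1}$. By Lemma 1 with $\bar\ell=K$, either the length reaches $K$, or each $x_j$ with $j<K$ rises by at least $\rho/2-O(\delta)$ over $[t_{j-1},t_j]$. In both cases the length is at least $(K-1)\rho/2-O(\delta)$.

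Assembling this with (15) and (18), we have the following.

**Theorem 5.** There are absolute constants $c_2,c_3>0$ with this property. For every integer $m\ge1$, every $0<\epsilon\le1/4$ and all $n\ge n_0(m,\epsilon)$,

$$c_2\le\frac{\Lambda_{mn,n}(\epsilon)}{\min\Big\{\log(1/\epsilon),\ \sqrt{\log(em)\log(1/\epsilon)}\Big\}}\le c_3.$$

The upper bound holds for every $n$.

### 4.5 Notes on the Solution

The two regimes of Theorem 5 meet when $\log(eN/n)$ is comparable to $\log(1/\epsilon)$. The same square-root form governs the maximal variation of a martingale of probabilities [Ney13].

The leak (14) can itself be written as a greedy variation, with a cost term that vanishes for $\|\dot v+v\|\le1$ and is infinite otherwise. So with a narrow focus, an optimal network can still be derived greedily, but from a cost term different from the one it pays. Unlike the greedy path of section 3, it needs to know the scale of the problem.

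## 5 DISCUSSION AND CONCLUSIONS

We have measured what causality costs a relaxation network with a smooth convex objective. With full attention, the argument of [MM98a] can be made exact: in the worst case over network sizes, no use of memory, exploration or randomness improves on the greedy path. Only its timing can be improved, from one half of the least action to $0.8491\ldots$ of it. With a narrow focus of attention the conclusion fails. The priority queue can then travel exponentially farther than necessary, and a uniform leak removes the whole excess in the worst case.

These results have limits. The exact lower bounds on length need large networks, and we do not determine $\Lambda_{N,n}$ at fixed $N$. Our hard objectives are smoothed maxima of linear functions, so the lower bounds are not claimed for the standard polynomial-plus-potential form of [MM98a]. We charge for movement but not for switching or hardware. The lower bounds hold for networks that really switch, while the upper bounds for $n<N$ use time sharing. We have not found the analogue of the constant in Theorem 3 for a narrow focus.

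## References

[ABC+19] C. J. Argue, S. Bubeck, M. B. Cohen, A. Gupta, and Y. T. Lee. A nearly-linear bound for chasing nested convex bodies. *SODA*, 2019. arXiv:1806.08865.

[AFS12] A. Argyriou, R. Foygel, and N. Srebro. Sparse prediction with the $k$-support norm. *NIPS*, 2012.

[BCL94] K. Ball, E. A. Carlen, and E. H. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. *Inventiones Mathematicae*, 115, 1994.

[BKL+20] S. Bubeck, B. Klartag, Y. T. Lee, Y. Li, and M. Sellke. Chasing nested convex bodies nearly optimally. *SODA*, 2020. arXiv:1811.00999.

[BLS92] A. Borodin, N. Linial, and M. Saks. An optimal on-line algorithm for metrical task system. *Journal of the ACM*, 39, 1992.

[Bre73] H. Brézis. *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland, 1973.

[Dro17] Y. Drori. The exact information-based complexity of smooth convex minimization. *Journal of Complexity*, 39, 2017.

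[DT96] R. A. DeVore and V. N. Temlyakov. Some remarks on greedy algorithms. *Advances in Computational Mathematics*, 5, 1996.

[FL93] J. Friedman and N. Linial. On convex body chasing. *Discrete & Computational Geometry*, 9:293–321, 1993.

[FW56] M. Frank and P. Wolfe. An algorithm for quadratic programming. *Naval Research Logistics Quarterly*, 3, 1956.

[GBR21] C. Gupta, S. Balakrishnan, and A. Ramdas. Path length bounds for gradient descent and flow. *Journal of Machine Learning Research*, 22, 2021.

[GN15] C. Guzmán and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *Journal of Complexity*, 31, 2015.

[MKK26] L. Mudrik, I. Kaminer, and P. P. Khargonekar. First-order optimization as minimum-time control. arXiv:2608.13915, 2026.

[MM98a] E. Mjolsness and W. L. Miranker. A Lagrangian formulation of neural networks I: Theory and analog dynamics. *Neural, Parallel and Scientific Computations*, 6(3):297–336, 1998.

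[MM98b] W. L. Miranker and E. Mjolsness. A Lagrangian formulation of neural networks II: Clocked objective functions and applications. *Neural, Parallel and Scientific Computations*, 6(3):337–372, 1998.

[MP91] P. Manselli and C. Pucci. Maximum length of steepest descent curves for quasi-convex functions. *Geometriae Dedicata*, 38, 1991.

[MRG26] D. Martínez-Rubio and C. Guzmán. Stable movement for nondual Lipschitz convex optimization: Efficiency and nearly optimal oracle rates. arXiv:2609.20701, 2026.

[Ney13] A. Neyman. The maximal variation of martingales of probabilities and repeated games with incomplete information. *Journal of Theoretical Probability*, 26, 2013.

[NY83] A. S. Nemirovski and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[WS16] B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NIPS*, 2016.
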